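# A common Lyapunov function for Sinkhorn and EM iterations and application to the Schrödinger bridge problem with incomplete information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete Schrödinger bridge problem in which only some states are observed and the initial mass is unknown. The available method places a proximal loop around a Sinkhorn loop, and in practice the inner loop is cut to one or two sweeps. We show that this truncation can fail for every fixed number of sweeps, and that a small change repairs it. If the scalings are also updated in the backward pass, then one sweep per proximal step converges to an optimal solution from every positive starting point, with no step size and no observability condition. After $L$ sweeps, the averaged iterate has error $O(1/L)$. These results follow from a general convergence theorem for minimizing conditional relative entropy under arbitrary separable convex penalties on both marginals. Its iteration contains the Sinkhorn and Blahut–Arimoto algorithms, and it also applies to inconsistent sensor data and to rate–distortion–perception problems.

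## I. Introduction

The Schrödinger bridge problem asks for the evolution that agrees with observed marginals and is closest in relative entropy to a Markov prior. Much of its practical value comes from the Sinkhorn algorithm, which needs only matrix-vector products and has no parameter to tune. The algorithm extends to aggregate observations along a chain [3] and to convex penalties on the marginals [4].

When a contaminant is tracked in a water network, only a few states are observed. Sinkhorn iterations still apply if the initial distribution is known [2]. The case of an unknown source was introduced by Mascherpa, Molnö, Kallesøe and Karlsson [1]. The objective then loses strict convexity, and [1] minimizes it by an entropic proximal method, each step of which is a full bridge problem. Convergence is proved for exact steps and for summable errors. The experiments in [1] use only two inner sweeps, and the authors remark that one often suffices. This leaves open whether the problem can be solved by a single Sinkhorn-type loop.

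The difficulty is that two different iterations must be interleaved. The source is updated as in the EM and Blahut–Arimoto algorithms [5], [6], [7], while the sensors are updated as in the Sinkhorn algorithm. Each update is monotone when the other variables are frozen, but together they seek a saddle point.

We will see that a suitable interleaving is a Douglas–Rachford splitting [8] in Kullback–Leibler geometry. Such splittings were proposed in [9] and analyzed there under additional assumptions. The Euclidean theory does not carry over, and [10] gives both counterexamples and convergence results for matrix scaling and optimal transport. A synthesis of the Sinkhorn and Blahut–Arimoto algorithms has also been called for in rate–distortion–perception theory [11, Sec. 2.4].

In this work, we prove that the splitting converges for a class of problems that contains both algorithms. Our contributions are the following.

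1. We give a scaling iteration for conditional relative entropy with arbitrary separable convex marginal penalties. An exact Lyapunov identity shows that it converges whenever a primal-dual solution exists (Theorem 1).
2. We reduce the problem of [1], for any horizon, to this two-marginal form. One two-way sweep per proximal step then converges globally, with explicit $O(1/L)$ bounds, and geometrically under strict complementarity (Theorem 2).
3. We show that no fixed number of the one-way sweeps of [1] suffices, even for an observable network with four states and exact data (Theorem 3).

Section II recalls the problem, and Section III gives the reduction. The general theorem is proved in Section IV and applied to the bridge problem in Section V. Section VI contains two further applications, and Section VII concludes.

## II. Background

### A. Notation

The operations $\odot$, $\oslash$ and $\log$ act entrywise, and $\mathbf 1$ is a vector of ones. With $0\log0=0$, we write

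$$\mathcal D(p|q)=\sum_i\Big(p_i\log\frac{p_i}{q_i}-p_i+q_i\Big),\qquad \psi(\xi)=\xi-1-\log\xi\ge0 .$$

A *penalty* is a closed proper convex function $f$ on $\mathbb R$ whose domain lies in $[0,\infty)$ and contains a positive number. For $v>0$, the function $f+\mathcal D(\cdot|v)$ has a unique minimizer $m=\operatorname{prox}_f(v)$. It is positive, since $\mathcal D(\cdot|v)$ has slope $-\infty$ at zero, and it satisfies $\log(v/m)\in\partial f(m)$.

The indicator of $[0,\infty)$ is the *free* penalty, with $\operatorname{prox}_f(v)=v$. The indicator of a point $\rho>0$ has $\operatorname{prox}_f(v)=\rho$.

### B. The Schrödinger bridge problem with incomplete information

Let $A_0,\dots,A_{T-1}$ be transition matrices on $n$ states. The matrices $C$ and $\overline C$ select the observed and unobserved states, and $\rho_0,\dots,\rho_T$ are the readings. The problem of [1] is to minimize

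$$J(M)=\sum_{t=0}^{T-1}\sum_{i,j}(M_t)_{ij}\log\frac{(M_t)_{ij}}{(M_t\mathbf 1)_i(A_t)_{ij}}\tag{1}$$

over $M_t\ge0$ with $\operatorname{supp}M_t\subseteq\operatorname{supp}A_t$, subject to

$$CM_t\mathbf 1=\rho_t,\qquad 0\le t<T,\tag{1a}$$

$$CM_{t-1}^\top\mathbf 1=\rho_t,\qquad 0<t\le T,\tag{1b}$$

$$\overline CM_t\mathbf 1=\overline CM_{t-1}^\top\mathbf 1,\qquad 0<t<T.\tag{1c}$$

We call the pairs $(t,i)$ *nodes* and the positive entries of the $A_t$ *arcs*.

**Assumption 1.** Some feasible $M$ is positive on all arcs, and every node meets an arc.

We allow the $A_t$ to be substochastic, so every feasible problem can be brought to this form. As in [1], one deletes the arcs that vanish in all feasible solutions. Isolated nodes are then omitted from all vectors. Since (1a)–(1c) are network flow constraints, the arcs to delete can be read from the residual graph of one feasible flow. All remaining readings are positive.

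The method of [1] maintains an estimate $\eta>0$ of the unobserved initial mass, scalings $u_t$, and messages

$$\begin{aligned}\hat\phi_0&=C^\top\rho_0+\overline C^\top\eta,&\quad \hat\phi_{t+1}&=A_t^\top(\hat\phi_t\odot u_t),\\ \phi_T&=\mathbf 1,&\phi_t&=A_t(u_{t+1}\odot\phi_{t+1}).\end{aligned}\tag{2}$$

A *one-way sweep* applies

$$Cu_t\leftarrow\rho_t\oslash C(\phi_t\odot\hat\phi_t),\qquad \overline Cu_t\leftarrow\mathbf 1\tag{3}$$

for $t=0,\dots,T$, refreshing $\hat\phi$ along the way. It then recomputes $\phi$ in a backward pass that leaves $u$ unchanged. After the sweeps, the proximal step sets

$$\eta\leftarrow\eta\odot\overline C\phi_0.\tag{4}$$

## III. Problem Formulation and Properties

Let $K\ge0$ be a matrix with no zero row or column. For $F\ge0$ with $\operatorname{supp}F\subseteq\operatorname{supp}K$, write $s=F\mathbf 1$ and $c=F^\top\mathbf 1$. Given penalties $f_j$ and $h_b$, consider the convex problem

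$$\min_F\ I(F)+\sum_jf_j(s_j)+\sum_bh_b(c_b),\qquad I(F)=\sum_{j,b}F_{jb}\log\frac{F_{jb}}{s_jK_{jb}}.\tag{5}$$

In contrast to [4], the reference measure depends on the unknown row sums. Thus $I$ is positively homogeneous, and minimizers need not be unique.

### A. Duality

For $y>0$, let $\Delta(F,y)=\mathcal D\big(F\,\big|\operatorname{diag}(s\oslash Ky)K\operatorname{diag}(y)\big)\ge0$. Both arguments have row sums $s$, so expanding the logarithm gives

$$I(F)=\Delta(F,y)+c^\top\log y-s^\top\log(Ky).\tag{6}$$

**Definition 1.** Let $y^*>0$ and $z^*=Ky^*$. We call $(F^*,y^*)$ an *optimal pair* if, for all $j$ and $b$,

$$\Delta(F^*,y^*)=0,\qquad \log z_j^*\in\partial f_j(s_j^*),\qquad -\log y_b^*\in\partial h_b(c_b^*).$$

**Proposition 1.** *If $(F^*,y^*)$ is an optimal pair, then $F^*$ solves (5). An optimal pair exists if (5) has a minimizer and some $F$ with $\operatorname{supp}F=\operatorname{supp}K$ has all $s_j\in\operatorname{ri}\operatorname{dom}f_j$ and all $c_b\in\operatorname{ri}\operatorname{dom}h_b$.*

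*Proof.* By (6), the objective equals

$$\Delta(F,y^*)+\sum_j\big(f_j(s_j)-s_j\log z_j^*\big)+\sum_b\big(h_b(c_b)+c_b\log y_b^*\big).\tag{7}$$

For an optimal pair, $F^*$ minimizes every term.

For existence, treat $c$ as a separate variable constrained by $c=F^\top\mathbf 1$. This constraint has a Lagrange multiplier $\log y^*$ by [12, Thm. 28.2], and the Lagrangian is (7). Its terms can be minimized independently, because every $s\ge0$ is the row sum vector of some $F$ with $\Delta(F,y^*)=0$. A solution of (5) minimizes the Lagrangian, and hence satisfies Definition 1. ∎

### B. Reduction to two marginals

We now define an instance of (5) from the bridge problem.

- The *rows* are the unobserved nodes at time $0$, called *sources*, and the sensor nodes with $t<T$.
- The *columns* are the unobserved nodes at time $T$, called *exits*, and the sensor nodes with $t>0$.
- All other nodes are *interior*.

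A *segment* is a path of positive length from a row to a column whose intermediate nodes are interior. Its weight is the product of the entries of the $A_t$ along it. Let $K_{jb}$ be the total weight of the segments from $j$ to $b$. Then $K$ is substochastic, and under Assumption 1 it has no zero row or column. It will never have to be formed.

Let $\Lambda F$ be the flow obtained by distributing each $F_{jb}$ over the segments from $j$ to $b$ in proportion to their weights. The map $\Lambda$ is linear. The flow $\Lambda F$ satisfies (1c), has outflows $s$ at the rows, and has inflows $c$ at the columns.

For $w\ge0$ on the rows and $y>0$ on the columns, define

$$\begin{aligned}\hat\phi_{t+1}&=A_t^\top\alpha_t,&\quad \alpha&=w\text{ on rows},&\quad\alpha&=\hat\phi\text{ on interior nodes},\\ \phi_t&=A_t\beta_{t+1},&\beta&=y\text{ on columns},&\beta&=\phi\text{ on interior nodes},\end{aligned}\tag{8}$$

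and set $M_t(w,y)=\operatorname{diag}(\alpha_t)A_t\operatorname{diag}(\beta_{t+1})$.

**Lemma 1.** *We have $\hat\phi=K^\top w$ on the columns, $\phi=Ky$ on the rows, and $M(w,y)=\Lambda(\operatorname{diag}(w)K\operatorname{diag}(y))$. Every $M$ satisfying (1c), with outflows $s$ and inflows $c$, obeys*

$$J(M)\ge c^\top\log y-s^\top\log(Ky),\tag{9}$$

*with equality if $M=M(w,y)$.*

*Proof.* The first three claims follow by expanding (8) as sums over paths. The matrices $P_t=\operatorname{diag}(\phi_t)^{-1}A_t\operatorname{diag}(\beta_{t+1})$ are stochastic, so

$$J(M)=\sum_t\mathcal D\big(M_t\,|\operatorname{diag}(M_t\mathbf 1)P_t\big)+\sum_t\Big((M_t^\top\mathbf 1)^\top\log\beta_{t+1}-(M_t\mathbf 1)^\top\log\phi_t\Big).$$

By (1c), the interior nodes cancel in the second sum, which leaves the right side of (9). The first sum is nonnegative and vanishes at $M(w,y)$. ∎

Give sources and exits the free penalty. Give each sensor row and sensor column the indicator of its reading.

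**Proposition 2.** *Under Assumption 1, this instance of (5) has an optimal pair. For every optimal pair, $\Lambda F^*$ solves (1).*

*Proof.* Let $M$ be as in Assumption 1, with outflows $s$. Construct $K^M$ in the same way as $K$, from the stochastic matrices $\operatorname{diag}(M_t\mathbf 1)^{-1}M_t$. Then $\operatorname{diag}(s)K^M$ has the support of $K$, and its row and column sums are the outflows and inflows of $M$. This verifies the relative interior condition.

Every row contributes a nonnegative amount to $I$, since $K$ is substochastic. Entries in sensor rows or sensor columns are bounded on the feasible set. Let $\kappa_i$ be the total weight from source $i$ to the exits. If $\kappa_i=1$, that row meets only exits and may be set to zero. If $\kappa_i=0$, it is bounded. Otherwise, let $g$ be the bounded mass that it sends to sensors. By the log-sum inequality, the row contributes at least

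$$g\log\frac g{s_i}+(s_i-g)\log\frac{s_i-g}{s_i\kappa_i},$$

which tends to infinity with $s_i$. By lower semicontinuity a minimizer exists, and Proposition 1 gives an optimal pair.

Finally, for feasible $M$, Lemma 1 and the subgradient conditions give

$$J(M)\ge c^\top\log y^*-s^\top\log z^*\ge c^{*\top}\log y^*-s^{*\top}\log z^*=J(\Lambda F^*).\qquad∎$$

## IV. Computation of Solutions via a Single Scaling Loop

We return to the general problem (5). Given $w>0$, compute

$$\begin{aligned}q&=K^\top w,&\quad c_b&=\operatorname{prox}_{h_b}(q_b),&\quad y&=c\oslash q,\\ z&=Ky,& m_j&=\operatorname{prox}_{f_j}(w_jz_j^2),& w^+&=m\oslash z.\end{aligned}\tag{10}$$

The associated matrix $F=\operatorname{diag}(w)K\operatorname{diag}(y)$ has row sums $s=w\odot z$ and column sums $c$. Moreover,

$$-\log y_b\in\partial h_b(c_b),\qquad \log(s_jz_j/m_j)\in\partial f_j(m_j).\tag{11}$$

A row with prescribed mass $\rho_j$ has the Sinkhorn update $w_j^+=\rho_j/z_j$. A free row has the EM update $w_j^+=w_jz_j$. In general, $w_j^+=w_j\operatorname{prox}_{f_j}(s_j^2/w_j)/s_j$, which is the Douglas–Rachford form of [9].

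For an optimal pair, define

$$E(w)=\mathcal D(s^*\,|\,z^*\odot w).$$

On a free row with $s_j^*>0$, this is the divergence used in the classical analysis of EM [6], [7]. On a prescribed row, it equals $\rho_j\psi(w_jz_j^*/\rho_j)$, a weighted Itakura–Saito divergence between scalings. The next identity shows that the sum decreases for all penalties.

**Lemma 2 (Lyapunov identity).** *Let $p=z^*\oslash z$ and $r=y^*\oslash y$. Then*

$$\begin{aligned}E(w)-E(w^+)={}&\sum_js_j^*\,\psi\Big(\frac{s_j}{m_j}\Big)+\sum_j(m_j-s_j^*)\Big(\frac{s_j}{m_j}-p_j\Big)\\&+\sum_b(c_b-c_b^*)(r_b-1)+\sum_{j,b}F_{jb}^*\frac{(r_b-p_j)^2}{r_b},\end{aligned}\tag{12}$$

*and every summand is nonnegative.*

*Proof.* We have $z_j^*w_j=s_jp_j$ and $z_j^*w_j^+=m_jp_j$. Row $j$ therefore contributes $(s_j-m_j)p_j-s_j^*\log(s_j/m_j)$ to the left side. Expanding shows that this equals

$$s_j^*\psi(s_j/m_j)+(m_j-s_j^*)(s_j/m_j-p_j)+(s_j-s_j^*)(p_j-1).$$

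It remains to prove

$$\sum_j(s_j-s_j^*)(p_j-1)=\sum_b(c_b-c_b^*)(r_b-1)+\sum_{j,b}F_{jb}^*\frac{(r_b-p_j)^2}{r_b}.\tag{13}$$

Since $F_{jb}^*=s_j^*K_{jb}y_b^*/z_j^*$, we have $\sum_bF_{jb}^*/r_b=s_j^*/p_j$. The last sum in (13) thus equals $c^{*\top}r-s^{*\top}p$. Also,

$$s^\top p=w^\top Ky^*=c^\top r,\qquad \mathbf 1^\top s=\mathbf 1^\top c,\qquad\mathbf 1^\top s^*=\mathbf 1^\top c^*.$$

These relations give (13).

By (11) and monotonicity of subdifferentials,

$$(m_j-s_j^*)(s_jz_j/m_j-z_j^*)\ge0,\qquad (c_b-c_b^*)(y_b^*-y_b)\ge0.$$

Dividing by $z_j$ and $y_b$ gives the signs in the second and third sums of (12). The other two are clear. ∎

**Theorem 1 (Global convergence).** *Suppose that (5) has an optimal pair. For every $w^0>0$, the matrices $F^\ell$ generated by (10) converge to a solution of (5).*

*Proof.* Fix any optimal pair $(F^*,y^*)$.

*Step 1: Compactness.* Since $E(w^\ell)\le E(w^0)$, the sequence $w^\ell$ is bounded, and $w_j^\ell$ is bounded away from zero when $s_j^*>0$. Hence $q^\ell$ is bounded, and $q_b^\ell$ is bounded away from zero when $c_b^*>0$.

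Whenever $-\log y'\in\partial h_b(c')$, monotonicity gives $(q_b^\ell y_b^\ell-c')(y'-y_b^\ell)\ge0$. Thus $y_b^\ell$ lies between $y'$ and $c'/q_b^\ell$. Taking $(c',y')=(c_b^0,y_b^0)$ bounds $y_b^\ell$ away from zero. Taking $(c_b^*,y_b^*)$ bounds it above. It follows that $m^\ell=w^{\ell+1}\odot z^\ell$ is bounded too.

*Step 2: Limit points.* Let $(w,y,m)$ be a limit point, with associated $F,s,c,z,p,r$. We claim that

$$(F,y^*)\text{ is an optimal pair, and }z_j=z_j^*\text{ whenever }s_j\ne s_j^*.\tag{14}$$

All summands in (12) are summable over $\ell$, so they tend to zero. We pass to the limit using that subdifferentials have closed graphs.

For each column, $(c_b-c_b^*)(r_b-1)=0$ and $-\log y_b\in\partial h_b(c_b)$. Whichever factor vanishes, $-\log y_b^*\in\partial h_b(c_b)$.

If $s_j^*>0$, the first sum in (12) gives $m_j=s_j$, so $\log z_j\in\partial f_j(s_j)$. The second gives $(s_j-s_j^*)(1-p_j)=0$. Again, $\log z_j^*\in\partial f_j(s_j)$ follows in either case.

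Let $Z=\{j:s_j^*=0\}$. The right side of (13) vanishes in the limit, and hence $\sum_{j\in Z}s_j(p_j-1)=0$. Apply (6) to both $F$ and $F^*$, each with both $y$ and $y^*$. Since $\Delta(F,y)=\Delta(F^*,y^*)=0$, we obtain

$$\begin{aligned}\Delta(F,y^*)+\Delta(F^*,y)&=(s-s^*)^\top\log p-(c-c^*)^\top\log r\\&=\sum_{j\in Z}s_j\log p_j=-\sum_{j\in Z}s_j\psi(p_j).\end{aligned}$$

The left side is nonnegative and the right side is nonpositive. Thus $\Delta(F,y^*)=0$, and $p_j=1$ for all $j\in Z$ with $s_j>0$. For these rows, the second sum in (12) gives $s_j=m_jp_j=m_j$, so $\log z_j^*\in\partial f_j(s_j)$. For rows with $s_j=s_j^*=0$, this inclusion already holds. This proves (14).

*Step 3: Uniqueness of the limit.* We adapt Opial's argument [13]. Consider two limit points, marked by one and two primes. Both $(F',y^*)$ and $(F'',y^*)$ are optimal pairs, so Steps 1 and 2 apply with either as the reference. Therefore, if $s_j'\ne s_j''$, then $w_j^\ell$ is bounded away from zero and $z_j'=z_j''=z_j^*$.

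The Lyapunov functions of both pairs converge along the iteration. Their difference shows that $\sum_j(s_j'-s_j'')\log w_j^\ell$ converges. Comparing the two subsequences, and summing over the rows with $s'_j\ne s''_j$, gives

$$0=\sum_j(s_j'-s_j'')\log\frac{w_j'}{w_j''}=\sum_j(s_j'-s_j'')\log\frac{s_j'}{s_j''}.$$

Hence $s'=s''$. Since $\Delta(F',y^*)=\Delta(F'',y^*)=0$, also $F'=F''$. The limit solves (5) by Proposition 1. ∎

## V. Application to Bridges with Incomplete Information

### A. One two-way sweep suffices

For the instance of Section III-B, iteration (10) takes the following form.

> **Algorithm 1.** Choose $\eta>0$ and $\phi_0,\dots,\phi_{T-1}>0$, and set $\phi_T=\mathbf 1$. For $\ell=0,1,\dots$:
>
> 1. Set $\hat\phi_0\leftarrow C^\top\rho_0+\overline C^\top\eta$.
> 2. For $t=0,\dots,T-1$: update $u_t$ by (3), then set $\alpha_t\leftarrow\hat\phi_t\odot u_t$ and $\hat\phi_{t+1}\leftarrow A_t^\top\alpha_t$.
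> 3. For $t=T,\dots,1$: update $u_t$ by (3), then set $\beta_t\leftarrow u_t\odot\phi_t$ and $\phi_{t-1}\leftarrow A_{t-1}\beta_t$.
> 4. Update $\eta$ by (4). The current flow is $M_t^\ell=\operatorname{diag}(\alpha_t)A_t\operatorname{diag}(\beta_{t+1})$.

The change from [1] is that (3) is also applied in the backward pass. This requires no additional matrix-vector product.

To state the rates, fix an optimal pair and let $\eta^*$ be the source part of $s^*$. Let $a$ range over the sensor rows, and set

$$|\rho|=\sum_a\rho_a,\qquad \rho_{\min}=\min_a\rho_a,\qquad B=\max_a|\log z_a^*|.$$

Denote the optimal value by $J^*$ and the violation of (1a) by $\operatorname{res}(M)=\sum_{t<T}\|CM_t\mathbf 1-\rho_t\|_1$.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) From every positive initialization, $M^\ell$ converges to a solution of (1), and $\eta^\ell$ converges to its unobserved initial mass.*

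*(b) Start from $\eta^0>0$ and $\phi_t=e^\gamma\mathbf 1$ for $t<T$, and let*

$$\Gamma=\mathcal D(\eta^*|\eta^0)+\sum_a\rho_a\psi(e^{-\gamma}z_a^*).$$

*The average $\overline M=\frac1L\sum_{\ell<L}M^\ell$ satisfies (1b), (1c), and*

$$\operatorname{res}(\overline M)\le\frac{2\Gamma+2\sqrt{2|\rho|\Gamma}}L,$$

$$-B\operatorname{res}(\overline M)\le J(\overline M)-J^*\le\frac{\Gamma\big(1+B+\log(2+2\Gamma/\rho_{\min})\big)+\gamma^2|\rho|/2}L.$$

*(c) If some optimal pair has $z_i^*<1$ at every source with $\eta_i^*=0$, then $M^\ell$ converges geometrically.*

*Proof.* Let $w_i=\eta_i$ at the sources and $w_a=\rho_a/\phi_a$ at the sensor rows. By (3), Step 2 is the forward recursion in (8), so it computes $q=K^\top w$. Step 3 is the backward recursion with $y_b=\rho_b/q_b$ at sensor columns and $y_b=1$ at exits. It replaces $\phi$ by $z=Ky$ on the rows. The new values are therefore $w_a^+=\rho_a/z_a$ and $w_i^+=w_iz_i$, as in (10).

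By Lemma 1, $M^\ell=\Lambda F^\ell$. Since $\eta_i^{\ell+1}=s_i^\ell$, part (a) follows from Theorem 1 and Proposition 2. Parts (b) and (c) are proved in Appendices I and II. ∎

**Remark 1.** If $\gamma\ge B$, then $\Gamma\le\mathcal D(\eta^*|\eta^0)+2\gamma|\rho|$. If the readings are generated by the prior, one can take $y^*=\mathbf 1$, so that $B=0$. The choice $\gamma=0$ then gives $\Gamma=\mathcal D(\eta^*|\eta^0)$.

In the latter case, let $N$ be the total mass and let $\eta^0$ have constant entries of order $N/n$. Then $\Gamma=O(N\log n)$ and $|\rho|\le TN$. A residual of at most $\varepsilon N$, summed over the whole horizon, is reached in

$$O\big((\log n+\sqrt{T\log n})/\varepsilon\big)$$

sweeps, for every prior and every sensor placement.

**Example 1 (Comparison with one exact proximal step).** Let a single pipe empty into an observed absorbing tank, with $T=1$, $\rho_0=R\ge1$, $\rho_1=R+1$ and $\eta^0=2$. Start from unit scalings. Within the first proximal step of [1], a sweep maps the transported mass $g$ to $g(R+1)/(R+g)$. This multiplies $1-1/g$ by $R/(R+1)$, so $g-1\ge1/(2e)$ during the first $R$ sweeps. By Theorem 2(b), Algorithm 1 solves the entire problem to accuracy $\varepsilon$ in $g$ within $O(\sqrt R/\varepsilon)$ sweeps.

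### B. No fixed number of one-way sweeps suffices

Consider a tank, state $0$, and three pipes, with

$$A_t=\begin{bmatrix}1&0&0&0\\1&0&0&0\\0&1&0&0\\ \frac12&0&\frac12&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0&0\end{bmatrix},\qquad T=3.$$

The initial masses $(R,1,1,4)$ generate the readings $(R,R+3,R+4,R+6)$. The system is observable and $J^*=0$, so the solution is unique, with $\eta^*=(1,1,4)^\top$.

**Theorem 3.** *Fix $S\ge1$. Run the method of Section II-B with $S$ one-way sweeps per proximal step, retaining the scalings between steps. For all sufficiently large $R$ and Lebesgue-almost every positive initial $(\eta,Cu_0,\dots,Cu_3)$, the estimates $\eta$ do not converge to $\eta^*$.*

*Proof.* See Appendix III. ∎

**Remark 2.** This does not contradict [1, Remark 3], whose guarantee assumes summable errors. There is a Euclidean analogue: cyclic multi-block ADMM can diverge [14], while symmetric sweeps over quadratic blocks restore convergence [15]. Two-way sweeps for bridges with a fixed reference measure appear in [3].

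## VI. Further Applications

### A. Inconsistent data and unbalanced bridges

Errors in flows and readings can make (1) infeasible, as reported in [1]. One remedy is to allow mass to be created or removed at the sensors, at a price.

Take the original stochastic matrices $A_t$ and delete only the nodes unreachable from time $0$. Give the sensor rows and columns penalties that are finite on $(0,\infty)$ and tend to infinity at infinity. Examples are $\tau|m-\rho_a|$ and $\tau(m-\rho_a)^2$ with $\tau>0$. Sources and exits remain free.

**Corollary 1.** *For arbitrary readings and every $w^0>0$, the flows $\Lambda F^\ell$ generated by (10) converge to a minimizer of $J(M)+\sum_af_a(s_a)+\sum_bh_b(c_b)$ subject to (1c). Each iteration requires one forward and one backward pass.*

*Proof.* The matrix $F=K$ satisfies the relative interior condition. The sensor penalties bound their arguments on sublevel sets, so a minimizer of (5) exists as in Proposition 2. Theorem 1 applies, and its proof shows that the limit belongs to an optimal pair. By (9) and the subgradient conditions, its image under $\Lambda$ is optimal. The products with $K^\top$ and $K$ are computed by (8). ∎

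### B. Rate, distortion and perception

Let $X$ have a positive law $\nu$ on a finite alphabet, and let $\hat X$ be a reconstruction on the same alphabet, with law $s$. Let $d$ be a finite distortion and $g$ a penalty that is finite on $(0,\infty)$. For $\lambda\ge0$ and $\tau>0$, consider minimizing

$$\mathrm I(X;\hat X)+\lambda\,\mathbb E\,d(X,\hat X)+\tau\sum_j\nu_j\,g(s_j/\nu_j),\tag{15}$$

where the first term is mutual information. This is the Lagrangian rate–distortion–perception problem for an arbitrary $f$-divergence.

Of the two implementable schemes in [16], one uses an inner Newton loop and a twice differentiable divergence. The other is guaranteed to converge only for a restricted range of $\tau$. Neither restriction is needed for (10).

**Corollary 2.** *Let $K_{jb}=e^{-\lambda d(b,j)}$ and $f_j(m)=\tau\nu_jg(m/\nu_j)$, and prescribe the column sums $\nu$. For all $\lambda$, $\tau$ and $g$ as above, and every $w^0>0$, the matrices generated by (10) converge to a joint law minimizing (15).*

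*Proof.* The objectives (5) and (15) differ by the constant $\sum_b\nu_b\log\nu_b$. The set of joint laws with the given column sums is compact, and $F=\nu\nu^\top$ satisfies the relative interior condition. Apply Proposition 1 and Theorem 1. ∎

For total variation, $g(\xi)=|\xi-1|$, the whole iteration is

$$z=K(\nu\oslash K^\top w),\qquad w_j^+=\operatorname{median}\{e^{-\tau}w_jz_j,\ \nu_j/z_j,\ e^{\tau}w_jz_j\}.$$

## VII. Conclusion

The bridge problem with unknown initial mass can be solved by a single Sinkhorn-type loop, provided that the scalings are updated in both time directions. Cutting paths at the sensors turns it into a two-marginal problem, on which Sinkhorn and EM updates share a Lyapunov function.

Two questions remain. Our treatment of exact readings first removes forced zeros, and we do not know whether this step is necessary. Corollary 1 relaxes conservation at the sensors, so it does not cover general noise penalties combined with exact conservation.

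## Appendix I. Proof of Theorem 2(b)

Each $M^\ell$ satisfies (1b) and (1c), and so does $\overline M$. Let $\phi_a^\ell$ be the message at sensor row $a$ at the start of iteration $\ell$. Set

$$v_a^\ell=\log\phi_a^\ell,\qquad \sigma_a^\ell=\frac{s_a^\ell}{\rho_a}=\frac{\phi_a^{\ell+1}}{\phi_a^\ell},\qquad V_\ell=\sum_a\rho_a\psi(z_a^*/\phi_a^\ell).$$

At a source, $z_i^*\le1$, with equality if $\eta_i^*>0$. Hence $E(w^0)\le\Gamma$. Since $V_\ell$ is the sensor part of $E(w^\ell)$, Lemma 2 gives, for every $L\ge0$,

$$V_L+\sum_{\ell<L}\sum_a\rho_a\psi(\sigma_a^\ell)\le\Gamma.\tag{16}$$

*Residual.* Summing $\sigma_a^\ell-1=\psi(\sigma_a^\ell)+v_a^{\ell+1}-v_a^\ell$ yields

$$L\operatorname{res}(\overline M)\le\sum_{\ell<L}\sum_a\rho_a\psi(\sigma_a^\ell)+\sum_{\ell\in\{0,L\}}\sum_a\rho_a\big|\log(z_a^*/\phi_a^\ell)\big|.$$

We have $|\log\xi|\le\psi(\xi)+\sqrt{2\psi(\xi)}$. This follows from $2\psi(\xi)\ge\log^2\xi$ for $\xi\ge1$, and from $2\psi(\xi)\ge(1-\xi)^2$ for $\xi\le1$. By Cauchy–Schwarz, the last inner sum is at most $V_\ell+\sqrt{2|\rho|V_\ell}$. Now (16) gives the residual bound.

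*Objective.* Apply (9) with $y=y^\ell$ to $M^\ell$ and to $\Lambda F^*$. At sensor columns $c_b^\ell=c_b^*$, and at exits $y_b^\ell=1$. Therefore

$$J(M^\ell)-J^*\le\sum_j(s_j^*-s_j^\ell)\log z_j^\ell.$$

At the sources, $s_i^\ell=\eta_i^{\ell+1}$ and $z_i^\ell=\eta_i^{\ell+1}/\eta_i^\ell$. They contribute

$$\mathcal D(\eta^*|\eta^\ell)-\mathcal D(\eta^*|\eta^{\ell+1})-\mathcal D(\eta^{\ell+1}|\eta^\ell),$$

whose sum over $\ell$ is at most $\Gamma$. Sensor row $a$ contributes

$$\rho_a(1-\sigma_a^\ell)v_a^{\ell+1}\le\frac{\rho_a}2\big((v_a^\ell)^2-(v_a^{\ell+1})^2\big)-\rho_a\psi(\sigma_a^\ell)v_a^{\ell+1}.$$

By (16) and $\psi(\xi)\ge\xi/2-1$, we have $-v_a^{\ell+1}\le B+\log(2+2\Gamma/\rho_{\min})$. Sum over $\ell$ and $a$, and use (16) and the convexity of $J$. This gives the upper bound.

For the lower bound, apply (9) to $\overline M$ with $y=y^*$. The subgradient conditions at sources and exits leave

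$$J(\overline M)-J^*\ge-\sum_a(\bar s_a-\rho_a)\log z_a^*\ge-B\operatorname{res}(\overline M).\qquad∎$$

## Appendix II. Proof of Theorem 2(c)

Take an optimal pair as in the hypothesis, and call row $j$ *active* if $s_j^*>0$. At an exit, $y_b^*\ge1$, with equality if $c_b^*>0$. Lowering these values to $1$ only decreases $z^*$ at inactive sources. We may thus assume that $y^*=1$ at all exits.

Consider the bipartite graph $\operatorname{supp}F^*$. Call a component *closed* if it contains no source and no exit. Its rows can send mass only to its columns, and their readings have equal totals. The positive feasible matrix in Proposition 2 then shows that no other row meets these columns in $K$. Multiplying $y^*$ by a positive constant on each closed component therefore preserves optimality. Let $\mathcal Y$ be the set of vectors so obtained.

Let $\mathcal P$ consist of the optimal pairs $(F^\circ,y^\circ)$ with $y^\circ\in\mathcal Y$ and the same active rows. Write $E^\circ$ for their Lyapunov functions, and let $e(w)=\inf_{\mathcal P}E^\circ(w)$.

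By Step 1 of Theorem 1, $y^\ell$ and the active entries of $w^\ell$ stay in a compact subset of the positive orthant. Hence, for small $e_0>0$, all pairs with $E^\circ(w^\ell)\le e_0$ for some $\ell$ lie in a compact set $\mathcal P_0\subset\mathcal P$. We include $(F^*,y^*)$ in $\mathcal P_0$.

Fix an iterate $w$ and a pair in $\mathcal P_0$, and put $\delta=E^\circ(w)-E^\circ(w^+)$. We show that there are uniform constants $\delta_0>0$ and $\kappa>1$ such that

$$\delta\le\delta_0\quad\Longrightarrow\quad e(w)\le\kappa\delta.\tag{17}$$

The first, second and fourth sums in (12) give, with uniform constants:

- $p_i=1+O(\sqrt\delta)$ at active sources, and $w_az_a=\rho_a+O(\sqrt\delta)$ at sensor rows;
- $w_i=O(\delta)$ at inactive sources, where the summand is $s_i(1-z_i^*)$;
- $r_b-p_j=O(\sqrt\delta)$ on every edge of $\operatorname{supp}F^*$.

Also, $r_b=1$ at exits. Propagating these estimates through each component gives $y=y'+O(\sqrt\delta)$ for some $y'\in\mathcal Y$. Put $w'=s^*\oslash Ky'$. Then $w-w'=O(\sqrt\delta)$ outside the active sources.

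On sensor columns, $K^\top w=\rho\oslash y$ and $K^\top w'=\rho\oslash y'$. Thus the active source part of $w-w'$ lies within $O(\sqrt\delta)$ of the kernel of the block of $K^\top$ that maps active sources to sensor columns. Adding the nearest kernel vector to $w'$ gives $w''=w+O(\sqrt\delta)$. For small $\delta$, its active entries are positive, so

$$\big(\operatorname{diag}(w'')K\operatorname{diag}(y'),\,y'\big)\in\mathcal P.$$

The Lyapunov function of this pair is $O(\delta)$ at $w$, which proves (17).

The decrements for $(F^*,y^*)$ tend to zero, so (17) gives $e(w^\ell)\to0$. For large $\ell$, it therefore applies to every pair that nearly attains $e(w^\ell)$. Taking the infimum gives

$$e(w^{\ell+1})\le(1-1/\kappa)\,e(w^\ell).$$

Both $w^\ell$ and $w^{\ell+1}$ lie within $O(\sqrt{E^\circ(w^\ell)})$ of $s^\circ\oslash z^\circ$. Hence $\|w^{\ell+1}-w^\ell\|=O(\sqrt{e(w^\ell)})$, and $w^\ell$ converges geometrically. So does $M^\ell$, which is a Lipschitz function of $w^\ell$ on the closure of the iterates. ∎

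## Appendix III. Proof of Theorem 3

Let $H_{ti}$ be the probability that mass from pipe $i$ first enters the tank at time $t$, so that

$$H=\begin{bmatrix}1&0&\frac12\\0&1&0\\0&0&\frac12\end{bmatrix}.$$

Put $Y_t=\prod_{k=t}^3Cu_k$. In the scaled path measure, the mass entering the tank at time $t\ge1$ is $(H\eta)_tY_t$. Just before $u_k$ is updated, the mass that was in the tank by time $k-1$ equals $\rho_{k-1}$, and $Y_k$ has not yet changed in this sweep. One sweep is therefore the map

$$Y_t\mapsto Y_t\prod_{k=t}^3\frac{\rho_k}{\rho_{k-1}+(H\eta)_kY_k},\qquad t=1,2,3.$$

The outer update is $\eta\mapsto\eta\odot H^\top Y$. Together, $S$ sweeps and one outer update define a real-analytic map $\Psi$ of $\mathbb R_{>0}^6$, with fixed point $(\eta^*,\mathbf 1)$.

Set $\varepsilon=1/R$, $D=\operatorname{diag}(\eta^*)$ and $G=\operatorname{diag}(H\eta^*)$. Let $U$ be the $3\times3$ matrix with ones on and above the diagonal and zeros below. In the coordinates $\theta=\log(\eta\oslash\eta^*)$ and $v=\log Y$, the linearization of $\Psi$ is

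$$v^+=v-\varepsilon SU(HD\theta+Gv)+O(\varepsilon^2),\qquad \theta^+=\theta+H^\top v^+.$$

After substituting $v=\sqrt\varepsilon\,\tilde v$, its matrix becomes $\mathrm{Id}+\sqrt\varepsilon\,Q+O(\varepsilon)$, where

$$Q=\begin{bmatrix}0&H^\top\\-SUHD&0\end{bmatrix}.$$

The eigenvalues of $Q$ are $\pm\sqrt{-S\lambda}$, where $\lambda$ ranges over the eigenvalues of

$$H^\top UHD=\begin{bmatrix}1&1&4\\0&1&2\\ \frac12&\frac12&3\end{bmatrix}.$$

The characteristic polynomial is $\lambda^3-5\lambda^2+4\lambda-1$. Its discriminant is $-23$, so it has a nonreal root. Thus $Q$ has an eigenvalue with positive real part. For all large $R$, the derivative of $\Psi$ at the fixed point is invertible and has an eigenvalue of modulus greater than one.

We conclude by the measure argument of [17]. The center-stable manifold theorem [18, Thm. III.7] states that all points whose forward orbits stay sufficiently near the fixed point lie in a $C^1$ disc. Its dimension is the number of eigenvalues of modulus at most one, so here it is a null set $W$. Every orbit converging to the fixed point starts in $\bigcup_{\ell\ge0}\Psi^{-\ell}(W)$.

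The Jacobian determinant of $\Psi$ is analytic and not identically zero. Hence $\Psi$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The union above is therefore null.

Finally, $\eta^\ell\to\eta^*$ would imply $H^\top Y^{\ell+1}=\eta^{\ell+1}\oslash\eta^\ell\to\mathbf 1$. Since $H$ is invertible and $H^\top\mathbf 1=\mathbf 1$, the orbit would converge to the fixed point. The change of variables from $(Cu_1,Cu_2,Cu_3)$ to $Y$ is a diffeomorphism, and the initial $u_0$ plays no role. This proves the theorem. ∎
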